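\documentclass[11pt,oneside,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Exact controllability for quasilinear stochastic parabolic operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic heat equations with Lipschitz lower-order terms are null controllable by two controls, but they are not exactly controllable. We show that a nonlinear principal part changes this. Consider a divergence-form equation in dimension $n$ with a monotone coercive flux of growth $p-1$, measurable random coefficients, and lower-order terms of matching growth. If $p>1$, $p\ge 2n/(n+2)$ and $p\ne2$, then a single control, acting in the diffusion term on the whole domain, joins any $L^2$ initial state to any square-integrable random target in any time. For the stochastic $p$-Laplace equation this range of exponents is optimal. For $p=2$ and no lower-order drift, we prove null controllability by two controls for every Lipschitz, strongly monotone flux depending only on the gradient, in $C^2$ domains, and we determine when the drift control can be omitted. For a class of finite-difference schemes with $p>2$ we obtain mesh-uniformly bounded controls with vanishing terminal error. The proofs use convex integration with laminates translated by the Brownian motion.
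\end{abstract}

\maketitle

\section{Introduction}

Tang and Zhang \cite{TZ} proved that linear stochastic parabolic equations are null controllable by a localized control $u$ in the drift together with a control $U$ acting everywhere in the diffusion. Globally Lipschitz nonlinearities were treated in \cite{HLP}, and their dependence on the gradient in \cite{ZXL}. For finite-difference schemes, controls that are bounded uniformly in the mesh and leave an exponentially small remainder were obtained in \cite{Zhao,WZ,LPP1}. Lecaros, P\'erez and Prado \cite{LPP2} did this for gradient-dependent nonlinearities in any dimension, and their paper is our starting point. More recently, L\"u and Wang \cite{LW} derived two-control results from deterministic ones by conditional expectation, and removed the remainder for linear schemes in one dimension. See also \cite{HP} for recent work on equations without $U$.

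In all these works the principal part is linear. For the heat operator with a Lipschitz nonlinearity, the mean $\E y$ solves a heat equation with an $L^2$ source. Thus $\E y(T)\in H^1_0$, and exact controllability in $L^2$ is impossible. When the principal part is nonlinear in the gradient, linearization at an energy solution gives merely measurable leading coefficients, and the Carleman estimates of these papers do not apply. Deterministic quasilinear equations are studied, for instance, in \cite{LZ,CL}. We know of no earlier null or exact controllability theorem for stochastic equations of this type.

The purpose of this paper is to show that such equations can be much more controllable than linear ones. The control $U$ alone may reach \emph{every} target in the energy space. The mechanism is already visible on the real line. Let $a$ be increasing, and let $H$ be a periodic sawtooth with slopes $\xi_1>0>\xi_2$. Put
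\[
\frac{\beta^2}{2}=\frac{a(\xi_1)-a(\xi_2)}{\xi_1-\xi_2},\qquad y(t,x)=H(x+\beta B(t)).
\]
Since $(a(H'))'=\frac12\beta^2H''$, It\^o's formula gives
\[
dy=\partial_x a(\partial_xy)\,dt+\beta\,\partial_xy\,dB(t).
\]
So a bounded diffusion control keeps the sawtooth from decaying, and monotonicity of $a$ is what makes $\beta$ real. After rescaling, $y$ is as small as we like, while its average flux remains on a chord of the graph of $a$. In this way $U$ acts as a control on the flux.

We turn this observation into exact solutions by convex integration, in the tradition of Nash \cite{Nash}, M\"uller and \v{S}ver\'ak \cite{MS}, and De Lellis and Sz\'ekelyhidi \cite{DS}. That method has been used to prove nonuniqueness for non-monotone diffusion equations \cite{KZ,KY} and for fluid equations with a prescribed noise \cite{BFH}. Here the flux is monotone, and the oscillations are made possible by the freedom in $U$.

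\subsection{Notation and assumptions}
Let $B$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, and let $\F=\{\mathcal F_t\}$ be its augmented natural filtration. A subscript $\F$ indicates progressive measurability. Fix $T>0$, a bounded Lipschitz domain $G\subset\R^n$ with $n\ge1$, and a nonempty open set $G_0\subset G$. Set $Q=(0,T)\times G$. Let $1<p<\infty$ and $p'=p/(p-1)$. We write $\|\cdot\|$ for the norm of $L^2(G)$ and $\|\cdot\|_q$ for that of $L^q(\Omega\times Q)$. We study
\begin{equation}\label{eq:system}
\left\{\begin{aligned}
dy&=\big(\dv a(y,\nabla y)+F_1(y,\nabla y)+\mathbf 1_{G_0}u\big)dt+\big(F_2(y,\nabla y)+U\big)dB(t)\quad\text{in }Q,\\
y&=0\quad\text{on }(0,T)\times\partial G,\qquad y(0)=y_0\in L^2(G).
\end{aligned}\right.
\end{equation}
The functions $a,F_1,F_2$ may also depend on $(\omega,t,x)$. The following hypotheses are uniform in these variables, with constants $\alpha,\Lambda>0$.
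\begin{itemize}
\item[(A1)] The functions $a,F_1,F_2$ are progressively measurable in $(\omega,t,x)$ and continuous in $(y,\xi)\in\R\times\R^n$, and
\[
|a|+|F_1|\le\Lambda(1+|y|+|\xi|)^{p-1},\qquad |F_2|\le\Lambda(1+|y|+|\xi|^{p/2}).
\]
\item[(A2)] The flux is monotone and coercive:
\[
(a(y,\xi)-a(y,\eta))\cdot(\xi-\eta)\ge0,\qquad a(y,\xi)\cdot\xi\ge\alpha|\xi|^p-\Lambda(1+|y|)^p .
\]
\end{itemize}
We also use a condition expressing that the flux is far from linear. By Lemma \ref{lem:hull}, it is automatic when $p\ne2$.
\begin{itemize}
\item[(A3)] There is $c\in(0,1]$ such that, whenever $1+|y|\le cK$,
\[
\{(\xi,\sigma):|\xi|\le cK,\ |\sigma|\le cK^{p-1}\}\subset\conv\{(\eta,a(y,\eta)):|\eta|\le K\}.
\]
\end{itemize}

Controls belong to $L^2_\F(0,T;L^2(G))$. A \emph{solution} is a process in
\[
\mathcal Y:=L^p_\F(0,T;W_0^{1,p}(G))\cap L^2_\F(\Omega;C([0,T];L^2(G)))
\]
that satisfies the time-integrated equation when tested against $C_c^\infty(G)$. For $p\ge 2n/(n+2)$, solutions are unique under the usual monotonicity condition of \cite{KR}. This holds, for example, if $a$ is independent of $y$ and $F_1,F_2$ are independent of $\xi$ and Lipschitz in $y$. Without such a condition, our theorems assert the existence of a control and of a corresponding solution.

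We call the system \emph{exactly controllable} if, for all $y_0\in L^2(G)$ and $y_T\in L^2_{\mathcal F_T}(\Omega;L^2(G))$, there are controls and a solution with $y(T)=y_T$ almost surely. Unless stated otherwise, $C$ depends only on $G$, $T$, $p$ and the constants in the hypotheses.

\subsection{Main results}

\begin{theorem}\label{thm:exact}
Assume {\rm(A1)}, {\rm(A2)} and $p\ge2n/(n+2)$. If $p=2$, assume also {\rm(A3)}. Then \eqref{eq:system} is exactly controllable with $u=0$, for every $T>0$. The control can be chosen so that
\[
\E\int_Q|U|^2\,dx\,dt\le C\big(1+\|y_0\|^2+\E\|y_T\|^2\big)^{\max\{1,p'/2\}}.
\]
\end{theorem}

For two model classes this gives a complete answer.

\begin{corollary}\label{cor}
Let $F_1=F_2=0$ and $u=0$.
\begin{itemize}
\item[(i)] The equation $dy=\dv(|\nabla y|^{p-2}\nabla y)\,dt+U\,dB(t)$ is exactly controllable if and only if $p\ne2$ and $p\ge2n/(n+2)$.
\item[(ii)] Let $a=a(\xi)$ satisfy {\rm(A1)} and {\rm(A2)} with $p=2$, and let $a(s\xi)=sa(\xi)$ for all $s\in\R$. Then \eqref{eq:system} is exactly controllable if and only if $\nu\cdot a$ is nonlinear for every $\nu\in\R^n\setminus\{0\}$.
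\end{itemize}
\end{corollary}

\begin{remark}
For $n\ge2$ and any $\kappa>0$, part {\rm(ii)} applies to $a(\xi)=\xi+\kappa\nabla(\sum_i\xi_i^4)^{1/2}$. Evaluating at $e_i$ and $e_i\pm e_j$ shows that no $\nu\cdot a$ with $\nu\ne0$ is linear. Hence an arbitrarily small Lipschitz perturbation of the heat flux can produce exact controllability.
\end{remark}

For uniformly parabolic equations, null controllability requires no condition of the type (A3).

\begin{theorem}\label{thm:null}
Let $G$ be of class $C^2$, $p=2$ and $F_1=0$, and let $F_2$ satisfy {\rm(A1)}. Let $a=a(\xi)$ be globally Lipschitz, with $a(0)=0$ and $(a(\xi)-a(\eta))\cdot(\xi-\eta)\ge\alpha|\xi-\eta|^2$. Then for every $y_0\in L^2(G)$ there are controls $(u,U)$ and a solution of \eqref{eq:system} with $y(T)=0$ almost surely. One can take $u=0$ for all $y_0$ if and only if $a$ is not the sum of a linear map and a bounded map.
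\end{theorem}

We next return to the semi-discrete setting of \cite{LPP2}. Let $G=(0,1)^n$, $h=1/(N+1)$ and $\mathcal M=G\cap h\mathbb Z^n$, and write $\int_{\mathcal M}=h^n\sum_{\mathcal M}$. Let
\[
D_iy(x)=h^{-1}\big(y(x+\tfrac h2e_i)-y(x-\tfrac h2e_i)\big),
\]
and let $\nabla_h$ be the centered discrete gradient. For $x\in\mathcal M$ put $\Pi_hg(x)=h^{-n}\int_Gg\phi_x$, where $\phi_x(x')=\prod_j(1-|x_j'-x_j|/h)_+$. With zero boundary values, consider
\begin{equation}\label{eq:scheme}
\begin{aligned}
dy_h={}&\Big(\sum_{i=1}^nD_i\big(\gamma_iD_iy_h+\kappa|D_iy_h|^{p-2}D_iy_h\big)+F_1(y_h,\nabla_hy_h)\Big)dt\\
&+\big(F_2(y_h,\nabla_hy_h)+U_h\big)dB(t),\qquad y_h(0)=\Pi_hy_0 .
\end{aligned}
\end{equation}
For $\kappa=0$ this is the system of \cite{LPP2} without its drift control.

\begin{theorem}\label{thm:discrete}
Let $p>2$ and $\kappa>0$, and let $\gamma_i\in C(\overline G)$ be positive. Let $F_1,F_2$ be progressively measurable, continuous in $x$, uniformly Lipschitz in $(y,\xi)$, and zero at $(y,\xi)=0$. For all $y_0\in L^2(G)$ and $y_T\in L^2_{\mathcal F_T}(\Omega;L^2(G))$ there are adapted controls $U_h$ with
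\[
\sup_h\E\int_0^T\!\!\int_{\mathcal M}|U_h|^2dt<\infty,\qquad \lim_{h\to0}\E\int_{\mathcal M}|y_h(T)-\Pi_hy_T|^2=0 .
\]
\end{theorem}

By (A1), $F_2(y,\nabla y)$ is square integrable for $y\in\mathcal Y$. As in \cite{HLP,ZXL,LPP2}, it can be absorbed into $U$, so it suffices to construct the total diffusion coefficient.

Theorem \ref{thm:exact} follows from a tracking property. A \emph{path} is a process $v\in\mathcal Y$, together with progressively measurable $\sigma\in L^{p'}(\Omega\times Q;\R^n)$ and $Z\in L^2(\Omega\times Q)$, such that
\[
dv=\dv\sigma\,dt+Z\,dB(t).
\]
No relation between $\sigma$ and $\nabla v$ is required. We set
\[
\mathcal E(v):=\E\sup_t\|v(t)\|^2+\|\nabla v\|_p^p+\|\sigma\|_{p'}^{p'}+\|Z\|_2^2 .
\]

\begin{theorem}\label{thm:track}
Assume {\rm(A1)--(A3)}. For every path $v$ and every $\varepsilon\in(0,1]$ there are a control $U$ and a solution $y$ of \eqref{eq:system} with $u=0$ such that, almost surely,
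\[
y(0)=v(0),\qquad y(T)=v(T),\qquad \|y-v\|_{L^\infty(Q)}\le\varepsilon .
\]
Moreover, $\|U\|_2^2+\|\nabla y\|_p^p\le C(1+\mathcal E(v))$, with $C$ independent of $\varepsilon$.
\end{theorem}

Our main tool is a localized version of the sawtooth, in which the Brownian motion is an extra variable $b\in\R$. Let $\mathcal N\ne\{0\}$ be a subspace of $\R^n$. Let $M$ be a matrix with $\nu\cdot M\nu>0$ for all nonzero $\nu\in\mathcal N^\perp$, and set
\[
\mathcal L:=\{(q,s)\in\R^n\times\R^n:s-Mq\in\mathcal N\}.
\]
For Theorem \ref{thm:track} we only need $\mathcal N=\R^n$ and $M=0$, so that $\mathcal L=\R^{2n}$. An \emph{oscillation} in an open set $O$ of points $(t,x,b)\in\R^{n+2}$ is a triple $(W,S,f)\in C_c^\infty(O;\R\times\R^n\times\R)$ with
\begin{equation}\label{eq:osc}
\partial_tW+\tfrac12\partial_b^2W=\dv S+f,\qquad (\nabla W,S)\in\mathcal L .
\end{equation}
Here $\nabla$ and $\dv$ act on $x$ only.

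\begin{lemma}\label{lem:osc}
Let $m$ be a finite absolutely continuous measure on $O$. Let $z_i=(q_i,s_i,\rho_i)\in\mathcal L\times\R$, $1\le i\le k$, satisfy
\[
(q_i-q_j)\cdot(s_i-s_j)\ge0\quad\text{for all }i,j .
\]
Let $\bar z=\sum\mu_iz_i$, where $\mu_i>0$ and $\sum\mu_i=1$. For every $\varepsilon\in(0,1)$ there are an oscillation in $O$ and disjoint open sets $O_i\subset O$ such that, with $\zeta=(\nabla W,S,f)$:
\begin{itemize}
\item[(a)] $|W|\le\varepsilon$ and $\dist(\bar z+\zeta,\conv\{z_1,\dots,z_k\})\le\varepsilon$ in $O$;
\item[(b)] $|\bar z+\zeta-z_i|\le\varepsilon$ in $O_i$, and $m(O_i)\ge(1-\varepsilon)\mu_im(O)$.
\end{itemize}
If all $\rho_i$ vanish, one can take $f=0$.
\end{lemma}

\subsection{Organization of the paper}
Section \ref{sec:track} proves Theorem \ref{thm:track}. Section \ref{sec:exact} deduces Theorem \ref{thm:exact} and Corollary \ref{cor}. Sections \ref{sec:null} and \ref{sec:discrete} treat the uniformly parabolic and semi-discrete systems, and Section \ref{sec:comments} discusses open questions. Lemma \ref{lem:osc} is proved in Appendix \ref{app}.

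\section{Tracking of arbitrary paths (proof of Theorem \ref{thm:track})}\label{sec:track}

\subsection{From oscillations to processes}\label{sub:process}
Let $O=(t_1,t_2)\times D\times\R$, with $0\le t_1<t_2\le T$ and $D\subset G$ open. Evaluate an oscillation in $O$ at $b=B(t)-B(t_1)$, and extend it by zero. We denote the processes obtained from $W$ and $\partial_bW$ by $w$ and $Y$, and keep the letters $S$ and $f$. By It\^o's formula and \eqref{eq:osc},
\begin{equation}\label{eq:w}
dw=(\dv S+f)\,dt+Y\,dB(t),\qquad w(0)=w(T)=0 .
\end{equation}
It\^o's formula for $\|w\|^2$ then gives
\begin{equation}\label{eq:energy}
\|Y\|_2^2=2\,\E\int_Q(S\cdot\nabla w-fw).
\end{equation}
Both identities remain valid after multiplying the processes by $\mathbf 1_E$ with $E\in\mathcal F_{t_1}$, and for finite sums of such processes.

We always take for $m$ the measure $dt\,dx\,\mathbb P(B(t)-B(t_1)\in db)$. Integration against $m$ then computes expected space-time integrals, also conditionally on $E$. For the oscillations of Lemma \ref{lem:osc} and every continuous function $\Phi$, properties (a) and (b) imply
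\begin{equation}\label{eq:young}
\int_O\Phi(\bar z+\zeta)\,dm\longrightarrow m(O)\sum_i\mu_i\Phi(z_i)\qquad\text{as }\varepsilon\to0 .
\end{equation}

\subsection{Splitting a flux error}
The next lemma concerns a fixed value of $(\omega,t,x)$.

\begin{lemma}\label{lem:split}
There are $C_0,C_1\ge1$ with the following property. Given $y\in\R$ and $\xi,R\in\R^n$, set
\[
K=K(y,\xi,R):=C_0\big(1+|y|+|\xi|+|R|^{1/(p-1)}\big).
\]
Then there is a finitely supported probability measure $\mu$ on $\{|\eta|\le K\}$ such that
\begin{gather}
\int\eta\,d\mu=\xi,\quad \int a(y,\eta)\,d\mu=a(y,\xi)+R,\quad \Big|\int F_1(y,\eta)\,d\mu-F_1(y,\xi)\Big|\le C_1|R|,\label{eq:split1}\\
\int\Big(|\eta-\xi|^p+|a(y,\eta)-a(y,\xi)-R|^{p'}\Big)d\mu\le C_1K|R|.\label{eq:split2}
\end{gather}
\end{lemma}

\begin{proof}
If $R=0$, take $\mu=\delta_\xi$. In general, for $C_0$ large, $1+|y|$ and $|\xi|$ are at most $cK$, while $|a(y,\xi)|$ and $|R|$ are at most $\frac c2K^{p-1}$. For $R\neq0$ put $\vartheta=2|R|/(cK^{p-1})\in(0,1]$. By (A3), there is a finitely supported probability measure $\mu'$ on $\{|\eta|\le K\}$ with
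\[
\int(\eta,a(y,\eta))\,d\mu'=(\xi,a(y,\xi)+R/\vartheta).
\]
Take $\mu=(1-\vartheta)\delta_\xi+\vartheta\mu'$. The two identities in \eqref{eq:split1} follow. By (A1), the third quantity there is at most $C\vartheta K^{p-1}\le C|R|$. The integral in \eqref{eq:split2} is at most $|R|^{p'}+C\vartheta K^p\le CK|R|$.
\end{proof}

For a scalar function $g$, extended by zero outside $G$, put
\[
Ig(x)=e_1\int_{-\infty}^{x_1}g(s,x_2,\dots,x_n)\,ds,\qquad \|g\|_*:=\|e^{-4C_1x_1}g\|_{p'} .
\]
We use the same norm for vector fields. It is equivalent to $\|\cdot\|_{p'}$. We have $\dv Ig=g$ in $G$, and Young's convolution inequality gives
\begin{equation}\label{eq:I}
\|Ig\|_*\le(4C_1)^{-1}\|g\|_* .
\end{equation}

\subsection{Reduction of the error}
An \emph{approximate solution} is a triple $(v,R,Z)$, with $v\in\mathcal Y$ and progressively measurable $R\in L^{p'}$ and $Z\in L^2$, such that
\begin{equation}\label{eq:approx}
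dv=\big(\dv(a(v,\nabla v)+R)+F_1(v,\nabla v)\big)dt+Z\,dB(t).
\end{equation}

\begin{lemma}\label{lem:step}
Let $(v,R,Z)$ be an approximate solution and let $\delta>0$. There is an approximate solution $(v',R',Z')$ such that $v'-v$ is continuous on $\overline Q$, vanishes at $t=0$ and $t=T$, and
\begin{gather*}
|v'-v|\le\delta,\qquad \|R'\|_*\le\tfrac12\|R\|_*,\\
\|\nabla v'-\nabla v\|_p^p+\|Z'-Z\|_2^2\le C\|K(v,\nabla v,R)\|_p\|R\|_{p'} .
\end{gather*}
\end{lemma}

\begin{proof}
We may assume $\|R\|_{p'}>0$. Write $K=K(v,\nabla v,R)$.

\emph{Step 1: freezing the data.} A \emph{cell} is a set $E\times(t_1,t_2)\times D$, where $E\in\mathcal F_{t_1}$ and $D$ is the intersection of $G$ with an open box. A map is \emph{elementary} if it is constant on each cell of a finite partition of $\Omega\times Q$, up to null sets. Finite unions of cells approximate every progressively measurable set in measure. Hence a progressively measurable map into a separable metric space is an almost everywhere limit of elementary maps. Elementary maps are also dense in the progressive $L^q$ spaces for $q<\infty$.

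Let $\mathcal C$ be the set of pairs of continuous functions of $(y,\xi)$ that satisfy the conditions imposed on $(a,F_1)$ in (A1)--(A3), with the same constants. It is a separable metric space under locally uniform convergence, and $(a,F_1)$ is a progressively measurable map into $\mathcal C$. We can therefore choose elementary maps such that
\[
(a^j,F^j)\to(a,F_1)\ \text{ in $\mathcal C$ a.e.},\qquad (v_j,\xi_j,R_j)\to(v,\nabla v,R)\ \text{ in }L^p\times L^p\times L^{p'} .
\]
After passing to a subsequence, the second convergence also holds a.e., and $K$ and all $K_j:=K(v_j,\xi_j,R_j)$ are bounded by one function $K^*\in L^p$.

\emph{Step 2: adding oscillations.} Fix $j$ and a common partition for these elementary maps. On each cell, apply Lemma \ref{lem:split} to the frozen data, obtaining $\mu=\sum\mu_i\delta_{\eta_i}$. By monotonicity, the points
\[
z_i=\big(\eta_i,\,a^j(v_j,\eta_i),\,F^j(v_j,\eta_i)\big)
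\]
satisfy the hypothesis of Lemma \ref{lem:osc}. Their barycenter is
\[
\bar z=\big(\xi_j,\ a^j(v_j,\xi_j)+R_j,\ F^j(v_j,\xi_j)+g_j\big),\qquad |g_j|\le C_1|R_j| .
\]
Apply Lemma \ref{lem:osc} on each cell and sum the resulting processes as in Subsection \ref{sub:process}. This gives $w_j,S_j,f_j,Y_j$ satisfying \eqref{eq:w} and \eqref{eq:energy}.

There are finitely many cells. So, with small enough tolerances, (a), \eqref{eq:young} and \eqref{eq:split2} yield
\begin{gather}
|w_j|\le1/j,\qquad|\nabla w_j|\le3K_j,\qquad |S_j|+|f_j|\le CK_j^{p-1},\label{eq:b1}\\
\|\nabla w_j\|_p^p+\|S_j\|_{p'}^{p'}\le C_1\|K_j\|_p\|R_j\|_{p'}+1/j,\label{eq:b2}\\
\|a^j(v_j,\xi_j)+R_j+S_j-a^j(v_j,\xi_j+\nabla w_j)\|_{p'}\le1/j,\label{eq:b3}\\
\|F^j(v_j,\xi_j)+g_j+f_j-F^j(v_j,\xi_j+\nabla w_j)\|_{p'}\le1/j.\label{eq:b4}
\end{gather}

\emph{Step 3: the new error.} Set $v'=v+w_j$ and $Z'=Z+Y_j$. Then \eqref{eq:approx} holds with $R'=e^1_j+Ie^2_j$, where
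\[
e_j^1=a(v,\nabla v)+R+S_j-a(v',\nabla v'),\qquad e_j^2=F_1(v,\nabla v)+f_j-F_1(v',\nabla v').
\]
At almost every point, the arguments $(v_j,\xi_j+\nabla w_j)$ and $(v+w_j,\nabla v+\nabla w_j)$ stay bounded, by \eqref{eq:b1}, and their difference tends to zero. Locally uniform convergence therefore gives
\[
a^j(v_j,\xi_j+\nabla w_j)-a(v+w_j,\nabla v+\nabla w_j)\to0\quad\text{a.e.}
\]
This difference is bounded by $C(K^*)^{p-1}\in L^{p'}$, so it tends to zero in $L^{p'}$. The same argument applies to $F^j$, and to both functions with $w_j$ replaced by zero. Thus \eqref{eq:b3} and \eqref{eq:b4} give $e^1_j\to0$ and $e^2_j+g_j\to0$ in $L^{p'}$. By \eqref{eq:I},
\[
\limsup_{j\to\infty}\|R'\|_*\le(4C_1)^{-1}\limsup_{j\to\infty}\|g_j\|_*\le\tfrac14\|R\|_* .
\]
Finally, \eqref{eq:energy} and \eqref{eq:b1} give $\|Y_j\|_2^2\le2\|S_j\|_{p'}\|\nabla w_j\|_p+o(1)$. Together with \eqref{eq:b2}, this proves all the assertions for $j$ large.
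\end{proof}

\subsection{Iteration}
A path $v$ gives an approximate solution $(v_0,R_0,Z_0)$ with $v_0=v$, $Z_0=Z$ and
\[
R_0=\sigma-a(v,\nabla v)-IF_1(v,\nabla v).
\]
Put $X=1+\|\nabla v\|_p+\|R_0\|_{p'}^{1/(p-1)}$. By (A1) and Poincar\'e's inequality, $X^p\le C(1+\mathcal E(v))$.

Apply Lemma \ref{lem:step} repeatedly, with $\delta=2^{-k-1}\varepsilon$ at step $k\ge0$, and let $X_k=X+\|\nabla v_k\|_p$. Then $\|R_k\|_{p'}\le C2^{-k}X^{p-1}$ and $\|K(v_k,\nabla v_k,R_k)\|_p\le CX_k$. Hence
\begin{equation}\label{eq:incr}
\|\nabla v_{k+1}-\nabla v_k\|_p^p+\|Z_{k+1}-Z_k\|_2^2\le C2^{-k}X_k^p .
\end{equation}
In particular $X_{k+1}\le(1+C2^{-k/p})X_k$, and so $X_k\le CX$ for all $k$.

The differences $v_k-v$ converge uniformly. By \eqref{eq:incr}, $v_k\to y$ in $\mathcal Y$ and $Z_k\to Z_\infty$ in $L^2$, with
\[
\|\nabla y\|_p^p+\|Z_\infty-Z\|_2^2\le CX^p .
\]
The limit has the same endpoints as $v$, and $|y-v|\le\varepsilon$. By (A1), $a(v_k,\nabla v_k)$ and $F_1(v_k,\nabla v_k)$ converge in $L^{p'}$ to $a(y,\nabla y)$ and $F_1(y,\nabla y)$. Since $R_k\to0$, we can pass to the limit in \eqref{eq:approx}. The choice $U=Z_\infty-F_2(y,\nabla y)$ completes the proof of Theorem \ref{thm:track}. \qed

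\section{Exact controllability (proof of Theorem \ref{thm:exact} and Corollary \ref{cor})}\label{sec:exact}

\subsection{The convex hull of the flux}

\begin{lemma}\label{lem:hull}
If $p\ne2$, then {\rm(A1)} and {\rm(A2)} imply {\rm(A3)}.
\end{lemma}

\begin{proof}
Put $\tilde a(\eta)=K^{1-p}a(y,K\eta)$ and $\Lambda'=2^{p-1}\Lambda$, and fix $\theta\in(0,1)$. If $(1+|y|)/K$ is small enough in terms of $\theta,p,\alpha,\Lambda$, then
\[
|\tilde a(\eta)|\le\Lambda'|\eta|^{p-1},\qquad\tilde a(\eta)\cdot\eta\ge\tfrac\alpha2|\eta|^p\qquad\text{for }\theta\le|\eta|\le1 .
\]
Given $\ell,\nu\in\R^n$, let $\Phi(\eta)=\ell\cdot\eta+\nu\cdot\tilde a(\eta)$ and $\Phi^*=\max_{|\eta|\le1}\Phi$. Write $\nu=|\nu|e$ with $|e|=1$. Then
\begin{align*}
(1+\theta)\Phi^*&\ge\theta\Phi(e)+\Phi(-\theta e)\ge|\nu|\big(\tfrac\alpha2\theta-\Lambda'\theta^{p-1}\big),\\
(1+\theta)\Phi^*&\ge\Phi(\theta e)+\theta\Phi(-e)\ge|\nu|\big(\tfrac\alpha2\theta^{p-1}-\Lambda'\theta\big).
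\end{align*}
For $\theta$ small, the first bracket is positive if $p>2$, and the second is positive if $p<2$. Also $\Phi^*\ge|\ell|-\Lambda'|\nu|$. Hence $\Phi^*\ge c(|\ell|+|\nu|)$ for some $c=c(p,\alpha,\Lambda)>0$.

This is an inequality between support functions. It shows that the compact set $\conv\{(\eta,\tilde a(\eta)):|\eta|\le1\}$ contains $\{|\xi|\le c,\ |\sigma|\le c\}$. Rescaling, and decreasing $c$ if necessary, gives (A3).
\end{proof}

\subsection{Paths with prescribed endpoints}
The use of conditional expectations in the next proof follows the idea of \cite{LW}.

\begin{lemma}\label{lem:path}
Let $p\ge2n/(n+2)$. For all $y_0\in L^2(G)$ and $y_T\in L^2_{\mathcal F_T}(\Omega;L^2(G))$ there is a path with $v(0)=y_0$, $v(T)=y_T$ and
\[
\mathcal E(v)\le C\big(1+\|y_0\|^2+\E\|y_T\|^2\big)^{\max\{1,p'/2\}} .
\]
\end{lemma}

\begin{proof}
Here $W^{1,p}_0(G)\subset L^2(G)\subset W^{-1,p'}(G)$. By \cite[Chapter 2]{Lions}, for each $g\in L^2(G)$ the deterministic equation $\partial_tw=\dv(|\nabla w|^{p-2}\nabla w)$ has a solution $w_g\in L^p(0,T;W_0^{1,p})\cap C([0,T];L^2)$ with $w_g(0)=g$ and
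\begin{equation}\label{eq:flow}
\|w_g(t)\|^2+2\int_0^t\!\!\int_G|\nabla w_g|^p=\|g\|^2 .
\end{equation}

First consider a simple target $\eta=\sum_j\mathbf 1_{E_j}g_j$, where the $E_j\in\mathcal F_T$ form a finite partition of $\Omega$. Let $\pi_j(t)=\mathbb P(E_j\mid\mathcal F_t)$. By martingale representation, $d\pi_j=\beta_j\,dB$ with $\beta_j$ square integrable. With $\tilde w_j(t)=w_{g_j}(T-t)$, put
\[
v=\sum_j\pi_j\tilde w_j,\qquad\sigma=-\sum_j\pi_j|\nabla\tilde w_j|^{p-2}\nabla\tilde w_j,\qquad Z=\sum_j\beta_j\tilde w_j .
\]
This is a path ending at $\eta$. Jensen's inequality and \eqref{eq:flow} bound both $\|\nabla v\|_p^p$ and $\|\sigma\|_{p'}^{p'}$ by $\frac12\E\|\eta\|^2$. Since $\|v(t)\|\le\E(\|\eta\|\mid\mathcal F_t)$, Doob's inequality gives $\E\sup_t\|v\|^2\le4\E\|\eta\|^2$. It\^o's formula for $\|v\|^2=\sum_{i,j}\pi_i\pi_j(\tilde w_i,\tilde w_j)_{L^2}$ gives
\[
\|Z\|_2^2=\E\|\eta\|^2-\|v(0)\|^2+2\,\E\int_Q\sigma\cdot\nabla v\le2\,\E\|\eta\|^2 .
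\]

Now write $y_T=\sum_{k\ge0}\eta_k$, with $\eta_k$ simple and $\E\|\eta_k\|^2\le C4^{-k}\E\|y_T\|^2$. Paths form a linear space, and the norms of the corresponding paths decay geometrically. Their sum is a path $v^1$ with $v^1(T)=y_T$ and $\mathcal E(v^1)\le C\E\|y_T\|^2$.

Since $\mathcal F_0$ is trivial, $g=y_0-v^1(0)$ is deterministic. Let $v^2=(1-t/T)w_g$. Then
\[
\partial_tv^2=\dv\big((1-t/T)|\nabla w_g|^{p-2}\nabla w_g\big)-w_g/T .
\]
The last term has norm at most $C\|g\|$ in $L^{p'}(0,T;W^{-1,p'})$. It is therefore the divergence of a field of norm at most $C\|g\|$ in $L^{p'}(Q)$. Thus $v^2$ is a path with $\mathcal E(v^2)\le C(\|g\|^2+\|g\|^{p'})$, and $v=v^1+v^2$ has the required properties.
\end{proof}

Theorem \ref{thm:exact} follows from Lemma \ref{lem:hull} and Theorem \ref{thm:track}, applied to the path of Lemma \ref{lem:path}. \qed

\subsection{Proof of Corollary \ref{cor}}
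We begin with (ii). Suppose that no $\nu\cdot a$ with $\nu\ne0$ is linear. Then the symmetric set $\{(\eta,a(\eta)):|\eta|\le1\}$ spans $\R^{2n}$, so its convex hull contains a ball centered at the origin. Homogeneity gives (A3), and Theorem \ref{thm:exact} applies.

Conversely, suppose that $\nu\cdot a(\xi)=\ell\cdot\xi$ with $|\nu|=1$. Coercivity and homogeneity give $\ell\cdot\nu>0$. Fix a nonzero $\phi\ge0$ in $C_c^\infty(G)$. For a solution $y$, define
\[
P(t,s)=\int_{\{\nu\cdot x=s\}}\phi\,\E y(t).
\]
Testing the equation with $\phi(x)\psi(\nu\cdot x)$ and integrating by parts, we find
\[
\partial_tP-(\ell\cdot\nu)\partial_s^2P=-\int_{\{\nu\cdot x=s\}}\nabla\phi\cdot\E a(\nabla y)-\partial_s\int_{\{\nu\cdot x=s\}}(\ell\cdot\nabla\phi)\,\E y .
\]
The right-hand side lies in $L^2((0,T)\times\R)$ because $y\in\mathcal Y$. Hence $P(T,\cdot)\in H^1(\R)$. This excludes the target $\mathbf 1_{\{\nu\cdot x>s_0\}}$ whenever the hyperplane $\nu\cdot x=s_0$ meets $\{\phi>0\}$.

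In (i), sufficiency is Theorem \ref{thm:exact}, and $p=2$ is excluded by (ii). For any $p$, taking expectations shows that $\E y(T)-y_0$ is the divergence of a field in $L^{p'}(G)$. If this held for every element of $L^2(G)$, the uniform boundedness principle would give $\|\phi\|\le C\|\nabla\phi\|_{L^p(G)}$ on $C_c^\infty(G)$. By scaling, this forces $p\ge2n/(n+2)$. \qed

\section{Null controllability of uniformly parabolic equations (proof of Theorem \ref{thm:null})}\label{sec:null}

We use one deterministic controllability result \cite{FZ}. In a bounded $C^2$ domain, the Dirichlet heat equation can be driven from any $L^2$ state to zero, in any time, by a control in $L^\infty((0,T)\times G_0)$. A linear change of variables extends this to constant elliptic coefficients. For linear $a$, this proves the first assertion of the theorem, with total diffusion coefficient zero.

Next suppose that $a(\xi)=M_1\xi+g(\xi)$ with $g$ bounded. Then $\xi\cdot M_1\xi\ge\alpha|\xi|^2$. If $u=0$, the mean of a solution satisfies
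\[
\partial_t\E y=\dv(M_1\nabla\E y)+\dv\E g(\nabla y).
\]
By the energy estimate, $\E y(T)$ is within a fixed $L^2$ distance of the free linear evolution of $y_0$. A large multiple of a Dirichlet eigenfunction of $\dv(M_1\nabla\cdot)$ therefore cannot be driven to zero. This proves the necessity in the last assertion.

\subsection{Tracking inside the convex hull}
From now on $a$ is nonlinear. Define the subspace $\mathcal N\ne\{0\}$ by
\[
\mathcal N^\perp=\{\nu:\nu\cdot a\text{ is linear}\},
\]
and let $M\xi$ be the orthogonal projection of $a(\xi)$ onto $\mathcal N^\perp$. Then $M$ is linear, and $\nu\cdot M\nu=\nu\cdot a(\nu)>0$ for nonzero $\nu\in\mathcal N^\perp$. The corresponding space $\mathcal L$ is the span of the graph of $a$, because the two sets have the same annihilator.

For $0<r\le\infty$, let $\mathcal K_r$ be the interior, relative to $\mathcal L$, of $\conv\{(\eta,a(\eta)):|\eta|<r\}$. Every point of $\mathcal K_r$ is interior to a polytope spanned by finitely many of these graph points. Indeed, it is interior to a small simplex whose vertices are finite convex combinations of them.

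\begin{lemma}\label{lem:constrained}
Let $v\in L^2(0,T;H_0^1)\cap C([0,T];L^2)$ and $u\in L^2(Q)$ be deterministic, with $\partial_tv=\dv\sigma+\mathbf 1_{G_0}u$. Suppose that $(\nabla v,\sigma)$ is continuous in $Q$ and belongs to $\mathcal K_{r(t,x)}$ at each point, where $r\in C(Q)\cap L^2(Q)$. Then, for this $u$ and some $U$, system \eqref{eq:system} has a solution with the same endpoints as $v$.
\end{lemma}

\begin{proof}
Let $O=Q\times\R$, with the measure $m$ of Subsection \ref{sub:process}. Call an oscillation $(W,S,0)$ in $O$ \emph{admissible} if
\[
z=(\xi,\varsigma):=(\nabla v+\nabla W,\ \sigma+S)\in\mathcal K_{r(t,x)}\quad\text{everywhere in }O.
\]
The zero oscillation is admissible, and admissibility implies $|z|\le Cr\in L^2(m)$. We claim that, given an admissible oscillation and $\varepsilon\in(0,1)$, there is another one with
\begin{equation}\label{eq:claim}
|W'-W|\le\varepsilon,\qquad m\big(|\varsigma'-a(\xi')|>\varepsilon\big)\le\varepsilon(1+m(O)).
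\end{equation}

Fix $X\in O$. The point $z(X)$ is interior to a polytope $\Pi$ spanned by points $z_i=(\eta_i,a(\eta_i))$ with $|\eta_i|<r(X)$. Write $z(X)=\sum\mu_iz_i$, discard zero weights, and put $\tilde z_i=(1-\delta)z_i+\delta z(X)$. These points, with $\rho_i=0$, have barycenter $z(X)$ and satisfy the hypothesis of Lemma \ref{lem:osc}. Choose $\delta>0$ and then $\varepsilon_X\in(0,\varepsilon)$ so small that:
\begin{itemize}
\item points of $\mathcal L$ within $2\varepsilon_X$ of $\conv\{\tilde z_i\}$ are interior to $\Pi$;
\item points $(\xi,\varsigma)$ within $2\varepsilon_X$ of some $\tilde z_i$ satisfy $|\varsigma-a(\xi)|\le\varepsilon$.
\end{itemize}
Choose a ball around $X$ on which $|z-z(X)|\le\varepsilon_X$ and $r>|\eta_i|$ for all the points spanning $\Pi$.

Finitely many such balls cover $O$ up to $m$-measure $\varepsilon$. Make them disjoint by removing from each the closures of the preceding ones. On each resulting open set, add the oscillation given by Lemma \ref{lem:osc} for the points $\tilde z_i$ and the tolerance $\varepsilon_X$. The sum is admissible and satisfies \eqref{eq:claim}.

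As $\varepsilon\to0$, the bound $|z'|\le Cr$ and \eqref{eq:claim} give $\varsigma'-a(\xi')\to0$ in $L^2(m)$. They also give $\xi'-\xi=\nabla(W'-W)\rightharpoonup0$ in $L^2(m)$, by integration by parts in $x$. Starting from $W_0=0$, we can thus choose admissible oscillations such that, in the norm and inner product of $L^2(m)$,
\[
\sup|W_{k+1}-W_k|\le2^{-k},\quad\|\varsigma_{k+1}-a(\xi_{k+1})\|_{L^2(m)}\le2^{-k},\quad|\langle\xi_{k+1}-\xi_k,\xi_j\rangle|\le2^{-k}\ \ (j\le k).
\]
For $l>j$ it follows that
\[
\|\xi_l-\xi_j\|_{L^2(m)}^2\le\|\xi_l\|_{L^2(m)}^2-\|\xi_j\|_{L^2(m)}^2+2^{2-j}.
\]
The left side is nonnegative and the norms are bounded, so the norms converge. The same inequality then shows that $(\xi_k)$ is Cauchy. Hence $(\varsigma_k)$ is Cauchy too, and so is $(\partial_bW_k)$, by \eqref{eq:energy} applied to differences.

Evaluate at $b=B(t)$, add \eqref{eq:w} to the equation for $v$, and pass to the limit. The process $y=v+\lim_kW_k(t,x,B(t))$ is the required solution.
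\end{proof}

\subsection{Choice of the deterministic trajectory}
Linear maps commute with relative interiors of convex sets \cite[Theorem 6.6]{Rock}. Thus $\mathcal K_\infty$ projects onto the whole $\xi$-space, and
\[
\Sigma:=\{s:(0,s)\in\mathcal K_\infty\}
\]
is a nonempty, convex, relatively open subset of $\mathcal N$. Fix $s_0\in\Sigma$. We shall construct a solution of $\partial_tv=\dv\sigma+\mathbf 1_{G_0}u$ going from $y_0$ to $0$ and of the form
\begin{equation}\label{eq:form}
(\nabla v,\sigma)=\chi\,(\eta,a(\eta))+(1-\chi)(0,s).
\end{equation}
Here $\chi,\eta,s$ will be continuous in $Q$, with $0\le\chi\le\frac12$, $\eta\in L^2(Q)$, and $s$ ranging in a compact subset of $\Sigma$. By compactness, $(0,s)\in\mathcal K_{r_0}$ for a fixed $r_0<\infty$. Lemma \ref{lem:constrained} then applies with $r=r_0+|\eta|$.

\emph{Case 1: $\Sigma$ is unbounded.} Then $\Sigma$ contains a ray $s_0+[0,\infty)e$ with $|e|=1$ \cite[Theorem 8.4 and Corollary 8.3.1]{Rock}. Let $w$ solve $\partial_tw=\dv a(\nabla w)$ with zero boundary values and $w(0)=2y_0$.

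Both $w$ and its spatial difference quotients satisfy uniformly parabolic divergence-form equations with bounded measurable coefficients. By the De Giorgi--Nash--Moser estimates \cite[Chapters III and V]{LSU}, $w$ is continuous on $(0,T]\times\overline G$ and $\nabla w$ is continuous in $Q$. Extend $w$ by zero outside $G$.

Choose a smooth $\chi:[0,T]\to[0,\frac12]$ with $\chi=\frac12$ near $0$ and $\chi(T)=0$. Put
\[
\lambda(t,x)=\lambda_0+\frac{\chi'(t)}{1-\chi(t)}\int_{-\infty}^0w(t,x+\tau e)\,d\tau .
\]
This function is bounded and continuous, and it is nonnegative if the constant $\lambda_0$ is large. Take $v=\chi w$, $\eta=\nabla w$ and $s=s_0+\lambda e$, and define $\sigma$ by \eqref{eq:form}. Then
\[
\dv\sigma=\chi\,\partial_tw+\chi'w=\partial_tv .
\]
So the system is null controllable with $u=0$.

\emph{Case 2: $\Sigma$ is bounded.} If $\mu$ is a finitely supported probability measure with mean zero, then $\frac12(s_0+\int a\,d\mu)\in\Sigma$. Thus $\int a\,d\mu$ is bounded over all such $\mu$. The convex and concave envelopes of each component of $a$ are therefore finite at $0$, and hence everywhere. Each component lies between two affine functions, whose difference is nonnegative and so constant. We conclude that $a(\xi)=M_1\xi+g(\xi)$ with $g$ bounded. For $\nu\in\mathcal N^\perp$, the function $\nu\cdot g$ is linear and bounded, so $g$ takes values in $\mathcal N$.

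Let $v$ solve $\partial_tv=\dv(M_1\nabla v)+\mathbf 1_{G_0}u$ with $v(0)=y_0$, $v(T)=0$ and $u$ bounded. Interior regularity makes $\nabla v$ continuous in $Q$. Put $\sigma=M_1\nabla v+s_0$. For a constant $\chi\in(0,\frac12]$, identity \eqref{eq:form} holds with
\[
\eta=\frac{\nabla v}{\chi},\qquad s=\frac{s_0-\chi g(\eta)}{1-\chi}.
\]
If $\chi$ is small, $s$ stays in a compact neighborhood of $s_0$ in $\Sigma$. This proves null controllability in Case 2.

Finally, a flux that is not linear plus bounded must fall under Case 1, where $u=0$. The proof of Theorem \ref{thm:null} is complete. \qed

\section{Controllability of the semi-discrete system (proof of Theorem \ref{thm:discrete})}\label{sec:discrete}

Put $a_i(x,\xi_i)=\gamma_i(x)\xi_i+\kappa|\xi_i|^{p-2}\xi_i$. Theorem \ref{thm:exact} gives a solution $y$ joining $y_0$ to $y_T$. Write its equation as $dy=(\dv\sigma+f)dt+Z\,dB$, where $\sigma_i=a_i(x,\partial_iy)$ and $f=F_1(y,\nabla y)$.

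Let $v_h=\Pi_hy$, with zero boundary values. Testing the equation with $\phi_x$ gives
\[
dv_h=\Big(\sum_iD_i\sigma_i^h+\Pi_hf\Big)dt+\Pi_hZ\,dB(t),
\]
where, at the midpoint $x$ of an edge in direction $e_i$,
\[
\sigma_i^h(x)=h^{-n}\int_G\sigma_i(x')\,\mathbf 1_{\{|x_i'-x_i|<h/2\}}\prod_{j\ne i}(1-|x_j'-x_j|/h)_+\,dx' .
\]

Extend $y$ oddly across the faces of the cube. Its averages against the hat functions vanish at boundary nodes. Therefore $D_iv_h$ and $(\nabla_hv_h)_i$ are averages of $\partial_iy$ against probability densities bounded by $Ch^{-n}$ and supported within distance $Ch$.

Identify grid functions with functions that are constant on the cubes of side $h$ centered at the grid points, and zero elsewhere. All the averaging operators above are uniformly bounded on $L^q$, $1\le q<\infty$, and converge to the identity on $C_c(G)$. They therefore converge strongly on $L^q$. By continuity of the superposition operators, the residuals
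\[
r_i^h=\sigma_i^h-a_i(x,D_iv_h),\qquad r_0^h=\Pi_hf-F_1(v_h,\nabla_hv_h)
\]
satisfy $\sum_i\|r_i^h\|_{p'}+\|r_0^h\|_2\to0$.

Let $y_h$ solve \eqref{eq:scheme} with total diffusion coefficient $\Pi_hZ$. The difference $e_h=y_h-v_h$ solves a random ordinary differential equation with $e_h(0)=0$. We have
\[
(a_i(x,s)-a_i(x,s'))(s-s')\ge C^{-1}\big(|s-s'|^2+|s-s'|^p\big).
\]
Multiply the equation for $e_h$ by $e_h$ and sum by parts. Young's inequality, the Lipschitz bound on $F_1$ and Gronwall's lemma give global existence and
\[
\E\sup_t\int_{\mathcal M}|e_h|^2+\sum_i\|D_ie_h\|_2^2\le C\Big(\sum_i\|r_i^h\|_{p'}^{p'}+\|r_0^h\|_2^2\Big)\longrightarrow0 .
\]
Since $v_h(T)=\Pi_hy_T$, the terminal error tends to zero. The same estimate bounds $y_h$ and $\nabla_hy_h$ in $L^2$. Hence $U_h=\Pi_hZ-F_2(y_h,\nabla_hy_h)$ is bounded uniformly in $h$. \qed

\section{Comments and concluding remarks}\label{sec:comments}

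Exact controllability by the diffusion control alone has no analogue for finite-dimensional systems with Lipschitz drift. There the target determines both the initial state and $U$, by uniqueness for backward stochastic differential equations \cite{PP}. Our construction avoids this rigidity by using infinitely many spatial scales. For the same reason, Theorem \ref{thm:discrete} gives no rate and no uniformity with respect to the data. It would be interesting to find the best terminal error for \eqref{eq:scheme} and to compare it with the exponential error of \cite{LPP2}.

As in \cite{TZ,HLP,ZXL,LPP2}, the control $U$ acts on the whole domain. We prove no regularity for it beyond square integrability.

Two questions remain for $p=2$. The first is to characterize exact controllability outside the homogeneous class of Corollary \ref{cor}. The second is to extend Theorem \ref{thm:null} to random, gradient-dependent lower-order terms when (A3) fails.

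\appendix
\section{Proof of Lemma \ref{lem:osc}}\label{app}

For $z=(q,s,\rho)$ write $\Gamma(z)=q\cdot s$. The case $k=1$ is trivial, and we may assume $m(O)>0$.

\subsection{Two states}
Let $z=z_1-z_2=(q,s,\rho)$, so that $\Gamma(z)\ge0$ and $d:=s-Mq\in\mathcal N$. Note that $\bar z+\mu_2z=z_1$ and $\bar z-\mu_1z=z_2$.

By mollifying a step function, choose a smooth $1$-periodic function $H$ with mean zero and values in $[-\mu_1,\mu_2]$. We arrange that $H=\mu_2$ on an open interval $J_1$ and $H=-\mu_1$ on an open interval $J_2$, with $|J_i|>(1-\varepsilon/2)\mu_i$. Let $H_1,H_2$ be periodic with $H_1'=H$ and $H_2'=H_1$. Choose $\chi\in C_c^\infty(O;[0,1])$ equal to $1$ on an open set $O^*$ with $m(O^*)>(1-\varepsilon/2)m(O)$.

Set $\mathcal P=\partial_t+\frac12\partial_b^2-\dv(M\nabla\cdot)$. Condition \eqref{eq:osc} then reads
\[
\mathcal PW=\dv(S-M\nabla W)+f,\qquad S-M\nabla W\in\mathcal N .
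\]
In the first two cases below we find a nonzero linear function $\varphi(t,x,b)$ and oscillations such that, uniformly as $\lambda\to\infty$,
\begin{equation}\label{eq:wave}
W=O(\lambda^{-1}),\qquad\zeta=\chi H(\lambda\varphi)\,z+O(\lambda^{-1}).
\end{equation}

\emph{Case 1: $q=0$.} Take $\varphi=t$ and $\psi=\lambda^{-1}\chi H_1(\lambda t)$, and put
\[
W=d\cdot\nabla\psi+\rho\psi,\qquad S=M\nabla W+(\mathcal P\psi)d,\qquad f=\rho\,\mathcal P\psi .
\]
This is an oscillation, because $\mathcal P$ has constant coefficients. Both $W$ and $\nabla W$ are $O(\lambda^{-1})$, while $\mathcal P\psi=\chi H(\lambda t)+O(\lambda^{-1})$ and $d=s$. This gives \eqref{eq:wave}.

\emph{Case 2: $q\notin\mathcal N^\perp$.} Choose $e\in\mathcal N$ with $e\cdot q=1$. Take
\[
\varphi=q\cdot x+\sqrt{2\,q\cdot s}\;b,\qquad\psi=\lambda^{-2}\chi H_2(\lambda\varphi),\qquad W=e\cdot\nabla\psi,
\]
and put
\[
S=M\nabla W+(\mathcal P\psi)e+\big[(e\cdot\nabla W)d-(d\cdot\nabla W)e\big]-\rho We,\qquad f=\rho\,e\cdot\nabla W .
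\]
The bracket is divergence free, $\dv((\mathcal P\psi)e)=\mathcal PW$, and $\dv(\rho We)=f$. Since $d,e\in\mathcal N$, this is an oscillation. Up to errors $O(\lambda^{-1})$, we have $W=0$,
\[
\nabla W=\chi H(\lambda\varphi)\,q,\qquad\mathcal P\psi=\chi H(\lambda\varphi)(q\cdot s-q\cdot Mq)=\chi H(\lambda\varphi)\,q\cdot d .
\]
To the same accuracy, therefore, $S=\chi H(\lambda\varphi)(Mq+d)=\chi H(\lambda\varphi)s$ and $f=\chi H(\lambda\varphi)\rho$. This is \eqref{eq:wave}.

\emph{Case 3: $0\ne q\in\mathcal N^\perp$.} Here $\Gamma(z)=q\cdot Mq>0$. Choose a nonzero $e\in\mathcal N$ and set $z'=z+\delta(e,Me,0)$. For small $\delta>0$ we have $\Gamma(z')>0$ and $|z'-z|\le\varepsilon/2$, and Case 2 applies to $z'$. It gives \eqref{eq:wave} with an additional error of at most $\varepsilon/2$ in $\zeta$.

In all cases, set $O_i=O^*\cap\{\lambda\varphi\in J_i+\mathbb Z\}$. Since $m$ has an integrable density, the Riemann--Lebesgue lemma gives $m(O_i)\to|J_i|\,m(O^*)$. Properties (a) and (b) follow for large $\lambda$. If $\rho=0$, then $f=0$ in each case.

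\subsection{Any number of states}
We argue by induction on $k\ge3$. Since $\Gamma$ is a quadratic form,
\[
\sum_i\mu_i\Gamma(z_i-\bar z)=\frac12\sum_{i,j}\mu_i\mu_j\Gamma(z_i-z_j)\ge0 .
\]
After relabeling, we may therefore assume $\Gamma(z_k-\bar z)\ge0$. Let $z'=(1-\mu_k)^{-1}\sum_{i<k}\mu_iz_i$. Then
\[
\Gamma(z_k-z')=(1-\mu_k)^{-2}\,\Gamma(z_k-\bar z)\ge0 .
\]
Apply the two-state case to $z'$ and $z_k$, with weights $1-\mu_k$ and $\mu_k$ and tolerance $\varepsilon/2$. This gives an oscillation with associated field $\zeta^1$, and open sets $O'$ and $O_k$. In $O'$, apply the induction hypothesis to $z_1,\dots,z_{k-1}$, with weights $\mu_i/(1-\mu_k)$ and tolerance $\varepsilon/2$. This gives a field $\zeta^2$ and sets $O_1,\dots,O_{k-1}$.

Add the two oscillations. In $O'$, the field $\bar z+\zeta^1+\zeta^2$ is within $\varepsilon/2$ of $z'+\zeta^2$. Outside $O'$, it equals $\bar z+\zeta^1$. This proves (a) and the pointwise part of (b). Finally, $m(O_i)\ge(1-\varepsilon/2)^2\mu_im(O)\ge(1-\varepsilon)\mu_im(O)$ for every $i$. If all $\rho_i$ vanish, both oscillations have $f=0$. \qed

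\end{document}
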